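# Any Eigenvalue of a Symmetric Positive Definite Toeplitz Matrix with Piecewise Analytic Symbol, to Relative Accuracy in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the minimum eigenvalue, and every other eigenvalue, of the $n$-by-$n$ Toeplitz matrix generated by a fixed nonnegative, even, piecewise analytic function that can be evaluated in polynomial time. The function need not be monotone and may have jumps and algebraic singularities. It may also vanish on intervals, in which case the smallest eigenvalues are exponentially small in $n$. We show that any one eigenvalue can be computed with relative error $\epsilon$ in $O(\log^C(n/\epsilon))$ bit operations, where $C$ depends on the function. The method rests on a preconditioner in which the equispaced nodes of the sine transform are replaced by nodes adapted to the shift. The inertia of the shifted matrix is then found from contour integrals, without listing the nodes.

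**Key words.** Toeplitz matrix, minimum eigenvalue, high relative accuracy, preconditioning, equilibrium measure, bit complexity

**AMS subject classifications.** 65F15, 65Y20, 15B05

## 1. Introduction

An even, integrable, $2\pi$-periodic function $f$ generates the symmetric Toeplitz matrices

$$
T_n(f)=[t_{j-k}]_{j,k=1}^n,\qquad t_j=\frac1\pi\int_0^\pi f(\theta)\cos j\theta\,d\theta. \tag{1.1}
$$

We take $n\ge2$ and denote the eigenvalues by $\lambda_1\le\dots\le\lambda_n$. They are positive if $f\ge0$ and $\int f>0$.

The computation of $\lambda_1$ is a classical problem in signal processing. The methods of Cybenko and Van Loan [5] and Trench [18] cost $O(n^2)$ operations per step. Ng [11] reduced the cost of a step to $O(n\log n)$ by a Lanczos iteration with a shifted sine transform preconditioner. His clustering result [11, Lemma 3.1 and Theorem 3.2] requires a starting shift between $\lambda_1$ and the least eigenvalue of the preconditioner, at a fixed distance from the latter. For continuous $f$ both numbers tend to $f_{\min}$, so no such shift exists for large $n$.

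This points to the real difficulty. For large $n$, the information in $\lambda_1$ lies in $\lambda_1-f_{\min}$, the minimum eigenvalue of $T_n(f-f_{\min})$. This number is exponentially small if $f$ attains its minimum on an interval. One therefore needs a preconditioner that survives extremely small shifts, and an answer with small *relative* error. Rank-structured eigensolvers [20] take nearly linear time per eigenvalue but control absolute errors. Demmel's algorithm [8] attains relative accuracy from a Vandermonde factor, at cubic cost.

Another line of work starts from $f$ instead of the entries. For banded and rationally generated matrices there are methods whose arithmetic cost per step is logarithmic in $n$ or independent of it [1, 17]. Asymptotic formulas are known for extreme eigenvalues [3, 10], for simple-loop and certain singular symbols [2, 6, 19], and for the indicator of one interval [16]. The matrix-less methods [9] extrapolate such expansions for monotone $f$. The error of a formula of fixed order is determined by $n$ and cannot be prescribed.

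Our aim is to combine prescribed relative accuracy with a cost that barely depends on $n$. Let $f\ge0$ be fixed, even, piecewise analytic with at most algebraic singularities, and computable in polynomial time. We prove in Theorem 4.4 that, given $n$, $k$ and $\epsilon$, a deterministic algorithm finds $\tilde\lambda$ with

$$
|\tilde\lambda-\lambda_k|\le\epsilon\lambda_k\qquad\text{in }O(\log^C(n/\epsilon))\text{ bit operations},
$$

where $C$ depends on $f$. Thus the cost is polynomial in the number of digits of $n$, even when $\lambda_k$ is as small as $e^{-cn}$. We know of no earlier bound for this problem that is sublinear in $n$. The method is summarized in Table 1.1.

**Table 1.1.** *One step of bisection on $\log\rho$, performed for symmetric and for skew-symmetric vectors.*

| Step | Operation |
|---|---|
| 1 | Determine a density of interpolation nodes from $f$ and the shift $\rho$. |
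| 2 | In a scaled Lagrange basis, approximate $T_n-\rho I$ by $D+VSV^T$, with $D$ diagonal and $S$ of small order. |
| 3 | Evaluate $V^TD^{-1}V$ by contour integration, without forming $D$ or $V$. |
| 4 | Count the eigenvalues below $\rho$ from the inertia of a small matrix. |

Several ingredients are borrowed. Discretizing an equilibrium measure is standard in weighted approximation [14], and Shah and Urschel [15] use Lagrange polynomials and potentials to find exponential rates of Vandermonde condition numbers. Our contour deformation is a form of the Abel–Plana formula. It is close to the opening of lenses in Riemann–Hilbert analysis [7], which Olver and Trogdon [12] developed into a numerical method. Circulant-plus-low-rank approximations with absolute error bounds appear in [13]. The new step is a splitting whose error is small relative to $T_n+\rho I$, even for exponentially small $\rho$, and whose inertia can be found in polylogarithmic time.

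The paper is organized as follows. Section 2 constructs the nodes and the preconditioner. Section 3 proves the splitting and the clustering of the preconditioned spectra. Section 4 derives the cost bounds. An application is given in section 5, and the limitations are discussed in section 6.

## 2. Transform approximations on adapted nodes

Until Theorem 4.4 we assume that $f(\theta)=F(\cos\theta)$, where $F$ is a piecewise polynomial on $[-1,1]$ with rational breakpoints and coefficients, $0\le F\le1$, and $\int F>0$. Let $E$ be the union of the closed pieces on which $F\not\equiv0$. The components of $[-1,1]\setminus E$ are the *gaps*. We denote their number by $g$ and their endpoints by $\alpha_i<\beta_i$.

The symmetric and the skew-symmetric vectors form invariant subspaces of $T_n$, of dimensions $m=\lceil n/2\rceil$ and $m=\lfloor n/2\rfloor$. On these classes, $|\sum v_je^{ij\theta}|^2$ equals $q(\cos\theta)^2$ multiplied by $1$ or $\sin^2\theta$ ($n$ odd), or by $1\pm\cos\theta$ ($n$ even). Here $q$ runs through the real polynomials of degree less than $m$. After scaling $q$,

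$$
v^TT_nv=\int_{-1}^1q^2F\kappa\,dx,\qquad v^Tv=\int_{-1}^1q^2\kappa\,dx,\qquad \kappa=(1-x)^{\pm1/2}(1+x)^{\pm1/2}. \tag{2.1}
$$

We fix one class, a number $0<\epsilon\le1/2$, and a binary floating-point shift $\rho\in(0,1]$ that is not the value of a constant piece of $F$. Let $L\ge2$ bound $\log n$, $\log(1/\epsilon)$, the length of the description of $F$ with all coefficients listed, and the lengths of the mantissa and exponent of $\rho$. We use the following conventions.

- *Polynomial* means bounded by a polynomial in $L$ that depends only on $g$. A real or complex rational number is *short* if its length is polynomial.
- $X\lesssim Y$ means $X\le2^pY$ with $p$ polynomial, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Thus $m\lesssim1$, but $1/\rho\lesssim1$ may fail.
- A *tolerance* is a number $2^{-p}$ with $p$ polynomial. A quantity is *computable* if it can be found to any tolerance in polynomial time.

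Only a bounded number of tolerances will be chosen, one after another. Once chosen, their reciprocals are $\lesssim1$. We use the standard polynomial-time algorithms for elementary functions, zeros of polynomials, and the inertia of a rational symmetric matrix.

All integrals will be evaluated by one rule. For a segment $\Gamma$ from $z_0$ to $z_1$ and $0<t\le1$, define the open rhombus

$$
\mathcal R_t(\Gamma)=\{z_0+(z_1-z_0)(x+iy):\ 0<x<1,\ |y|<t\min(x,1-x)\}.
$$

**Lemma 2.1.** *Fix $t$. In time polynomial in $p$ one can find a quadrature rule with rational nodes in $(0,1)$ and rational weights such that, transplanted to any segment $\Gamma$, it integrates every function $Y$ analytic on $\mathcal R_t(\Gamma)$ with error at most $2^{-p}|\Gamma|\sup|Y|$.*

*Proof.* Let $\Gamma=[0,1]$ and $|Y|\le1$. Discard two end intervals of length $2^{-p-3}$. Divide the rest into $O(p)$ geometrically graded intervals $I$, so that the disc of radius $2|I|$ about the midpoint of $I$ lies in the rhombus. The Taylor series of $Y$ converges on $I$ with ratio $1/4$, so a Gauss–Legendre rule with $O(p)$ points suffices there. Cauchy's estimate gives $|Y'|=O(2^p)$ near the nodes, so nodes and weights may be rounded to $O(p)$ bits. □

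We now describe the density of the nodes. In each gap choose parameters $\alpha_i\le a_i\le b_i\le\beta_i$, with $a_i=-1$ if $\alpha_i=-1$ and $b_i=1$ if $\beta_i=1$. Put

$$
h(z)=\frac1{\sqrt{z^2-1}}\prod_{i=1}^g\sqrt{\frac{(z-a_i)(z-b_i)}{(z-\alpha_i)(z-\beta_i)}},
$$

where $h$ is analytic off $[-1,1]$ and $h(z)\sim1/z$ at infinity. After cancellation, the zeros of the denominator are distinct short rationals. Hence, uniformly in the parameters,

$$
|h(z)|\lesssim\operatorname{dist}(z,\{\pm1,\alpha_i,\beta_i\})^{-1/2},\qquad |z|\le2. \tag{2.2}
$$

The argument of $h(x+i0)$ is $0$ on $(\alpha_i,a_i)$, is $-\pi$ on $(b_i,\beta_i)$, and is $-\pi/2$ on the remainder $\Sigma$ of $[-1,1]$, apart from the branch points. By Cauchy's formula,

$$
h(z)=\int\frac{d\sigma(y)}{z-y},\qquad d\sigma=\frac1\pi|h|\,\mathbf 1_\Sigma\,dx,
$$

and $\sigma$ is a probability measure. By (2.2) there is an integer $M\lesssim1$ with $\sigma(I)\le M|I|^{1/2}$ for all intervals $I$.

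Let $x_*=\min E$, and define the continuous function

$$
U(z)=\int\log\frac{|z-y|}{|x_*-y|}\,d\sigma(y).
$$

Off $\Sigma$ we have $U_x-iU_y=h$. Thus $U$ is constant on each component of $\Sigma$. In the $i$th gap it first rises by $u_i^-$ and then falls by $u_i^+$, where

$$
u_i^-=\int_{\alpha_i}^{a_i}|h|\,dx,\qquad u_i^+=\int_{b_i}^{\beta_i}|h|\,dx.
$$

For a gap that reaches $\pm1$ one of these integrals is empty, and we let both symbols denote the other one.

**Lemma 2.2.** *Short parameters $a_i,b_i$ can be found in polynomial time such that*

$$
e^{2mU}\asymp1\ \text{on }E,\qquad \rho e^{2mU}\lesssim1\ \text{on the gaps},\qquad \rho e^{2mU}\asymp1\ \text{on }[a_i,b_i]\text{ if }a_i<b_i. \tag{2.3}
$$

*Proof.* Put $\tau=\log(1/\rho)/(2m)\ge0$, and consider for all $i$ the conditions

$$
|u_i^--u_i^+|\le\xi,\qquad u_i^\pm\le\tau+\xi,\qquad \bigl(a_i=b_i\ \text{ or }\ u_i^\pm\ge\tau-\xi\bigr). \tag{2.4}
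$$

If they hold with $\xi=1/m$, then $|mU|\le g$ on $E$, $mU\le m\tau+g+1$ on the gaps, and $mU\ge m\tau-g-1$ on each nondegenerate $[a_i,b_i]$. This gives (2.3).

We first show that (2.4) is solvable with $\xi=0$. The free parameters range over a product of triangles and intervals, on which the $u_i^\pm$ are continuous by (2.2) and dominated convergence. Move each free $a_i$ by $\tau-u_i^-$ and each free $b_i$ by $u_i^+-\tau$, and project orthogonally back to this set. By Brouwer's theorem there is a fixed point, and at it the displacement lies in the normal cone. For an interior gap this means

$$
u_i^-=\tau+\mu_1-\mu_3,\qquad u_i^+=\tau+\mu_2-\mu_3,
$$

where $\mu_1,\mu_2,\mu_3\ge0$ vanish unless $a_i=\alpha_i$, $b_i=\beta_i$, $a_i=b_i$, respectively. If $\mu_1>0$, then $u_i^-=0$, so $\mu_3>\tau$, $b_i=\alpha_i$, $\mu_2=0$, and $u_i^+<0$. This is impossible. Likewise $\mu_2=0$, and (2.4) follows. If $\beta_i=1$, only the first equation is present, and $\mu_1>0$ would force $\mu_3=0$ and $0=\tau+\mu_1$. The case $\alpha_i=-1$ is symmetric.

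Next we approximate the integrals by rational functions of the parameters. We treat $u_i^-$, since $u_i^+$ is similar. It equals $\int_0^1Y(y)\,dy$, where

$$
Y(y)=(a_i-\alpha_i)\,h(\alpha_i+y(a_i-\alpha_i)).
$$

By (2.2), $|Y(y)|\lesssim\min(|y|,|1-y|)^{-1/2}$ on $\mathcal R_1([0,1])$. After discarding small end intervals, Lemma 2.1 therefore gives one rule that is accurate for all parameter values. At each of its nodes, $Z=Y(y)^2$ is a rational function of the parameters with $0\le Z\lesssim1$. Once the factor $a_i-\alpha_i$ is cancelled, its denominator is $\gtrsim1$ in modulus. To remove the square root, truncate both ends of

$$
\sqrt Z=\frac2\pi\int_0^\infty\frac{Z\,dw}{Z+w^2}
$$

and apply Lemma 2.1 again. The integrand is bounded by $1$ for $|\arg w|\le\pi/4$. We obtain rational functions of polynomial degree, with short coefficients and Lipschitz constants $\lesssim1$, that are within $1/(16m)$ of the $u_i^\pm$.

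Substitute these functions, and an equally accurate short value of $\tau$, into (2.4) with $\xi=1/(2m)$. The resulting system is solvable and has at most $2g$ unknowns. For a fixed number of unknowns, cylindrical algebraic decomposition [4] finds a real algebraic solution of such a system in time polynomial in the number, degrees and coefficient lengths of its polynomials. Round this solution down to a sufficiently fine short grid containing all $\alpha_i,\beta_i$. This preserves the constraints and the equalities $a_i=b_i$, and yields (2.4) with $\xi=1/m$. □

We fix these parameters. Let $\mathcal B$ consist of $\pm1$, the breakpoints of $F$, all $a_i,b_i$, and the real parts of all complex zeros of the nonconstant pieces of $F$ and of $F-\rho$. Real parts outside $[-1,1]$ are replaced by $\pm1$. These points are computable, and their number $N$, with repetitions, is polynomial. Define

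$$
\phi(x)=\pi\bigl(s+m\,\sigma([-1,x])\bigr),\qquad \Delta=(8NMm)^{-2}.
$$

The distribution function of $\sigma$ is computable by (2.2) and Lemma 2.1. Since $N$ points on $\mathbb R/\mathbb Z$ leave a free arc of length at least $1/N$, we can choose a short $s\in(0,1)$ such that

$$
\operatorname{dist}(\phi(x)/\pi,\mathbb Z)\ge\frac1{4N},\qquad x\in\mathcal B. \tag{2.5}
$$

The *nodes* $x_1<\dots<x_m$ are defined by $\phi(x_j)=j\pi$. On an interval of length $\Delta$ the function $\phi/\pi$ changes by at most $1/(8N)$. Hence the nodes lie in $\Sigma$, at distance at least $\Delta$ from each other and from $\mathcal B$. The algorithm never lists them.

Put $d(z)=\min_j|z-x_j|$. Every real polynomial of degree less than $m$ has a unique representation

$$
q=\omega r,\qquad \omega(z)=\prod_{j=1}^m\frac{z-x_j}{x_*-x_j},\qquad r(z)=\sum_{j=1}^m\frac{c_j}{z-x_j},\qquad c\in\mathbb R^m.
$$

Define symmetric matrices $H$ and $G$ by

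$$
c^THc=\int q^2(F-\rho)\kappa\,dx,\qquad c^TGc=\int q^2(F+\rho)\kappa\,dx.
$$

By (2.1), they arise from $T_n-\rho I$ and $T_n+\rho I$ on our class by one and the same congruence.

**Lemma 2.3.** *We have*

$$
|\omega(z)|\asymp d(z)\,e^{mU(z)},\qquad |z|\le2. \tag{2.6}
$$

*Moreover, $q^2(F+\rho)\lesssim\|c\|_2^2$ on $[-1,1]$, and $c^TGc\gtrsim\|c\|_2^2$.*

*Proof.* Let $\ell(y)=\log\max(|z-y|,\Delta/2)$. The counting measure of the nodes and $m\sigma$ have equal mass, and their distribution functions differ by at most $1$. Integration by parts gives

$$
\Bigl|\sum_j\ell(x_j)-m\int\ell\,d\sigma\Bigr|\le2\log(6/\Delta).
$$

Also,

$$
0\le m\int\bigl(\ell(y)-\log|z-y|\bigr)\,d\sigma(y)\le mM\int_0^{\Delta/2}\frac{\sqrt{2t}}t\,dt\le1.
$$

At most one node is closer to $z$ than $\Delta/2$, so

$$
\prod_j|z-x_j|=\min(1,2d(z)/\Delta)\,\exp\sum_j\ell(x_j).
$$

Dividing by the same expression at $x_*\in\mathcal B$ proves (2.6).

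Since $|r|\le\|c\|_1/d$, the upper bound follows from (2.6) and (2.3). For the lower bound, let $|c_j|$ be maximal and let $|x-x_j|\le\Delta/(4m)$. Then $|(x-x_j)r(x)|\ge|c_j|/2$, so $|q(x)|\gtrsim|c_j|e^{mU(x)}$. The point $x$ is at distance at least $\Delta/2$ from $\mathcal B$, so $\kappa(x)\gtrsim1$. Either $x\in E$, and factoring the piece of $F$ shows $F(x)\gtrsim1$, or $x$ lies in a nondegenerate $[a_i,b_i]$. In both cases (2.3) gives $q^2(F+\rho)\kappa\gtrsim c_j^2$. Integrating over these $x$ completes the proof. □

Our approximation to $H$ is the matrix $D$ defined by

$$
c^TDc=\sum_{j=1}^m\frac{\pi}{\phi'(x_j)}\,(F(x_j)-\rho)\,\kappa(x_j)\,q(x_j)^2. \tag{2.7}
$$

It is diagonal because $q(x_j)=\omega'(x_j)c_j$. If there are no gaps, the angles $\arccos x_j$ are equispaced, and $D$ samples $f-\rho$ as a sine or cosine transform preconditioner does. If there are gaps, the nodes depend on $\rho$, and for sufficiently small $\rho$ they all lie in $E$.

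## 3. The spectra of the preconditioned matrices

In this section, we show that $H-D$ is close to a matrix of small rank.

**Theorem 3.1.** *We have $|D_{jj}|\asymp1$ for all $j$. For every tolerance $\delta$ there are short complex numbers $z_l,w_l$, $1\le l\le R$, with $R$ polynomial and $d(z_l)\gtrsim1$, such that*

$$
\Bigl|\,c^THc-c^TDc-\operatorname{Re}\sum_{l=1}^R\bigl(w_l\,r(z_l)\bigr)^2\Bigr|\le\delta\|c\|_2^2,\qquad c\in\mathbb R^m. \tag{3.1}
$$

*Proof.* Take a tolerance $\eta\le\Delta/6$. Approximate each point of $\mathcal B$ within $\eta$ by a short number, and remove the open $2\eta$-neighborhoods of these numbers from $[-1,1]$. By Lemma 2.3, the removed set contributes $\lesssim\sqrt\eta\,\|c\|_2^2$ to $c^THc$, with an implied factor independent of $\eta$. We fix $\eta$ so that this contribution is at most $\frac13\delta\|c\|_2^2$.

Apart from isolated points, there remain at most $N$ closed intervals $J$, at distance at least $\eta$ from $\mathcal B$. Their endpoints are within $\Delta/2$ of $\mathcal B$. At these endpoints, therefore, $d\ge\Delta/2$ and, by (2.5), $\operatorname{dist}(\phi/\pi,\mathbb Z)\ge1/(8N)$. We call $J$ a *band* if $J\subset\Sigma$, and a *void* otherwise. Every node lies in a band.

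Put $\vartheta=1/(2g+2)$. For $t\le\vartheta$, every side $\Gamma$ of $\mathcal R_{t/2}(J)$ satisfies

$$
\mathcal R_{t/8}(\Gamma)\subset\mathcal R_t(J)\setminus\mathcal R_{t/4}(J), \tag{3.2}
$$

as one sees by locating the four vertices. On the right-hand set $d(z)\ge t\Delta/16$. Indeed, either $\operatorname{Re}z$ is within $\Delta/4$ of an endpoint of $J$, or $|\operatorname{Im}z|\ge t\Delta/16$.

Let $\tilde h$ be the analytic continuation of $|h|$ from $J$ to the vertical strip over $J$. It has at most $4g+2$ square-root factors, whose branch points are real and at distance at least $\eta$ from $J$. Hence

$$
|\tilde h|\asymp1,\qquad |\arg\tilde h|\le(2g+1)\vartheta=1-\vartheta\qquad\text{on }\mathcal R_\vartheta(J). \tag{3.3}
$$

*Voids.* Suppose that $J\subset(\alpha_i,a_i)$, so that $h=\tilde h$. Along the segment from $z\in\mathcal R_\vartheta(J)$ to the right endpoint of $J$, (3.3) gives $dU=\operatorname{Re}(\tilde h\,dz)\ge0$. Thus $U(z)\le\max_JU$. If $J\subset(b_i,\beta_i)$, the same conclusion follows by using the left endpoint. By (2.3) and (2.6),

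$$
|\rho\kappa\omega^2|\lesssim1\qquad\text{on }\mathcal R_\vartheta(J).
$$

Also $|r|\lesssim\|c\|_2$ there. So Lemma 2.1 applies, uniformly in $c$, to the contribution $-\int_J\rho\kappa\omega^2r^2\,dx$ of the void.

*Bands.* Here $\phi$ continues analytically with $\phi'=m\tilde h$, and $h=-i\tilde h$ above $J$. Let $U_J$ be the constant value of $U$ on $J$. For $z=x+iy\in\mathcal R_\vartheta(J)$, vertical integration and (3.3) give

$$
mU(z)=mU_J+|\operatorname{Im}\phi(z)|,\qquad |\operatorname{Im}\phi(z)|\asymp|y|,\qquad |\phi(z)-\phi(x)|\lesssim|y|.
$$

On $J$ we have $\operatorname{dist}(\phi(x),\pi\mathbb Z)\asymp d(x)$, because $\phi'\asymp1$ and both sides are $\asymp1$ at the endpoints. Consequently

$$
\operatorname{dist}(\phi(z),\pi\mathbb Z)\asymp|y|+d(x)\asymp d(z).
$$

Within absolute constants, $|\sin\zeta|$ equals $e^{|\operatorname{Im}\zeta|}\min(1,\operatorname{dist}(\zeta,\pi\mathbb Z))$. It follows that

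$$
|\sin\phi(z)|\asymp d(z)\,e^{|\operatorname{Im}\phi(z)|},\qquad |\cot\phi(z)|\lesssim1/d(z). \tag{3.4}
$$

By (2.6), the quotient $\omega/\sin\phi$ has removable singularities at the nodes and modulus $\asymp e^{mU_J}$.

If $J\subset E$, then $|F-\rho|\asymp1$ on the rhombus. For a nonconstant piece this follows by factoring it, and for a constant piece from the choice of $\rho$. If $J\not\subset E$, then $F-\rho=-\rho$ and $J\subset[a_i,b_i]$. In either case, (2.3) shows that

$$
\psi=\Bigl(\frac{\omega}{\sin\phi}\Bigr)^2(F-\rho)\kappa\quad\text{is analytic with }|\psi|\asymp1\text{ on }\mathcal R_\vartheta(J). \tag{3.5}
$$

Comparison with (2.7) gives $D_{jj}=\pi\psi(x_j)\phi'(x_j)$, so $|D_{jj}|\asymp1$. Since $D$ does not depend on $\eta$, this bound can be taken independent of $\delta$.

Now consider $Y=\frac12\psi\,(1-e^{2i\phi})\,r^2$. On $J$ its real part is

$$
\psi\sin^2\!\phi\;r^2=q^2(F-\rho)\kappa.
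$$

Its only singularities in the rhombus are simple poles at the nodes, with residues $-i\psi(x_j)\phi'(x_j)c_j^2$. Let $\Gamma_J$ be the upper boundary of $\mathcal R_{\vartheta/2}(J)$, oriented from left to right. By Cauchy's theorem, the principal value of $\int_JY$ equals $\int_{\Gamma_J}Y$ plus $\pi i$ times the sum of the residues. Taking real parts gives the exact identity

$$
\int_Jq^2(F-\rho)\kappa\,dx=\sum_{x_j\in J}D_{jj}c_j^2+\frac12\operatorname{Re}\int_{\Gamma_J}\psi\,(1-e^{2i\phi})\,r^2\,dz. \tag{3.6}
$$

Above $J$ we have $|e^{2i\phi}|\le1$. By (3.2) and (3.5), $|Y|\lesssim\|c\|_2^2$ on a rhombus about each of the two segments of $\Gamma_J$. So Lemma 2.1 applies to the last integral, uniformly in $c$.

Summing the rules over all $J$ gives an expression $\operatorname{Re}\sum_l\gamma_l\,r(z_l)^2$, where $z_l$ and $\gamma_l$ do not depend on $c$, $|\gamma_l|\lesssim1$, and $d(z_l)\gtrsim1$. Make the total quadrature error at most $\frac13\delta\|c\|_2^2$, and choose short $w_l$ with $w_l^2$ sufficiently close to $\gamma_l$. This proves (3.1). □

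Let $V$ be the $m$-by-$2R$ matrix whose columns are the real parts, followed by the imaginary parts, of the vectors $[w_l/(z_l-x_j)]_{j=1}^m$. Let $S=\operatorname{diag}(I_R,-I_R)$. Then

$$
\|H-D-VSV^T\|_2\le\delta,\qquad \|V\|_2\lesssim1. \tag{3.7}
$$

We obtain a clustering result in which the shift may be arbitrarily close to an eigenvalue and exponentially small in $n$.

**Corollary 3.2.** *Under the assumptions of section 2, all but $L^{O(1)}$ eigenvalues of $|D|^{-1/2}H|D|^{-1/2}$ lie within $\epsilon$ of $\pm1$. If $\rho\le\lambda_2$, all but $L^{O(1)}$ lie within $\epsilon$ of $1$.*

*Proof.* Take $\delta\le\epsilon\min_j|D_{jj}|$. Up to an error of norm $\epsilon$, the matrix is a perturbation of $\operatorname{sign}D$ of rank at most $2R$. Such a matrix has at most $4R$ eigenvalues different from $\pm1$. If $\rho\le\lambda_2$, Sylvester's law of inertia allows at most one negative eigenvalue. □

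## 4. The cost of computing an eigenvalue

Write $\nu(A)$ for the number of negative eigenvalues of $A$. The matrices $D$ and $V$ have $m$ rows and cannot be formed within our budget. The next lemma shows that this is not necessary.

**Lemma 4.1.** *The numbers $z_l$, $w_l$ and $\nu(D)$ can be found in polynomial time, and $V^TD^{-1}V$ is computable.*

*Proof.* On a band, $D_{jj}$ has the constant sign of $F-\rho$. The number of nodes in the band is the difference of $\lfloor\phi/\pi\rfloor$ at its endpoints, where $\phi/\pi$ is at least $1/(8N)$ from an integer. This gives $\nu(D)$ exactly.

Let $J$ be a band, let $t\le\vartheta$ be a fixed rational, and let $Y$ be analytic with $|Y|\lesssim1$ on $\mathcal R_t(J)$. The residue theorem gives

$$
\sum_{x_j\in J}Y(x_j)=\frac1{2\pi i}\oint_{\partial\mathcal R_{t/2}(J)}Y(\zeta)\,\phi'(\zeta)\cot\phi(\zeta)\,d\zeta. \tag{4.1}
$$

The function $\phi$ is computable on the contour, by integrating $m\tilde h$ along vertical segments. By (3.2), (3.4) and Lemma 2.1, the sum is computable as soon as $Y$ is computable at short nonreal points of the contour. We use this twice.

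First take $t=\vartheta/16$ and $Y(\zeta)=\log(z-\zeta)$. Here $z$ is a short point with $|z|\le2$ that lies outside the closure of $\mathcal R_{\vartheta/16}(J)$ for every band $J$. These rhombi have short vertices, so their distance from $z$ is $\gtrsim1$. They are convex, so the logarithm has an analytic branch on each. Sum (4.1) over the bands and subtract the result for $z=x_*$. This shows that $\log\omega(z)$ is computable modulo $2\pi i$.

The numbers $\omega(z)$, $\sin\phi(z)$ and $\rho$ may be exponentially large or small in $n$, so we work with their logarithms. For $\sin\phi$ in the upper half-plane we use

$$
\sin\phi=\tfrac i2\,e^{-i\phi}(1-e^{2i\phi}),
$$

where $|1-e^{2i\phi}|\asymp d$ by (3.4). In the lower half-plane we use conjugation. The combinations $\rho\kappa\omega^2$ on voids and $\psi^{\pm1}$ on band rhombi are $\lesssim1$ in modulus, and we obtain them by adding logarithms and exponentiating. They are thus computable at short points of the voids and at short nonreal points of $\partial\mathcal R_{\vartheta/2}(J)$ and $\partial\mathcal R_{\vartheta/8}(J)$, respectively. In particular we obtain the $w_l$. The $z_l$ come directly from Lemma 2.1.

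Second, each entry of $V^TD^{-1}V$ is a linear combination, with short coefficients, of sums (4.1) with

$$
Y(\zeta)=\frac1{\pi\psi(\zeta)\phi'(\zeta)(z-\zeta)(z'-\zeta)},\qquad z,z'\in\{z_l,\bar z_l:1\le l\le R\}.
$$

The short points $z,z'$ lie outside the closure of $\mathcal R_{\vartheta/4}(J)$ for every band $J$. By (3.3) and (3.5), $|Y|\lesssim1$ on that rhombus. Taking $t=\vartheta/4$ requires values of $\psi$ only on $\partial\mathcal R_{\vartheta/8}(J)$, and these are computable by the first step. □

**Lemma 4.2.** *In polynomial time one can find an integer $\nu_\rho$ such that*

$$
\#\{j:\lambda_j<e^{-3\epsilon}\rho\}\le\nu_\rho\le\#\{j:\lambda_j<e^{3\epsilon}\rho\}.
$$

*Proof.* We treat each class separately and add the two counts. By Lemma 2.3 there is a tolerance $\delta$ with $2\delta I\preceq\epsilon G$. Apply Theorem 3.1 with this $\delta$.

Compute a short symmetric approximation $W$ to $S+V^TD^{-1}V$, and put $K=W-V^TD^{-1}V$. By Lemma 4.1 and (3.7), we can make $K$ so close to $S$ that it has the inertia of $S$ and $\|V(K^{-1}-S)V^T\|_2\le\delta$. Then $\tilde H=D+VK^{-1}V^T$ satisfies

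$$
H-\epsilon G\preceq\tilde H\preceq H+\epsilon G.
$$

The matrices $H\pm\epsilon G$ are congruent to $(1\pm\epsilon)T_n-(1\mp\epsilon)\rho I$ on our class, and $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$. Hence $\nu(\tilde H)$ obeys the required bounds for this class.

The two Schur complements of

$$
\begin{bmatrix}D&V\\V^T&-K\end{bmatrix}
$$

are $\tilde H$ and $-W$. Therefore

$$
\nu(\tilde H)=\nu(D)+\nu(-W)-R.
$$

The right-hand side is found exactly in polynomial time. □

We recall two classical inequalities, which follow from the Legendre expansion and from the extremal property of Chebyshev polynomials. If $\deg q<m$, $I$ is an interval with midpoint $x_I$, and $x$ is a real point outside $I$, then

$$
\max_Iq^2\le\frac{m^2}{|I|}\int_Iq^2\,dx,\qquad |q(x)|\le\cosh\Bigl(m\operatorname{arccosh}\frac{2|x-x_I|}{|I|}\Bigr)\max_I|q|. \tag{4.2}
$$

**Theorem 4.3.** *Fix $g$. Let $F\ge0$ be a piecewise polynomial on $[-1,1]$ with rational data, positive integral and at most $g$ gaps. Given $F$, $n$, $k$ and $0<\epsilon\le1/2$, a deterministic algorithm returns the $k$th eigenvalue of $T_n(F\circ\cos)$ as a floating-point number with relative error at most $\epsilon$. Its bit cost is polynomial in the description length of $F$, $\log n$ and $\log(1/\epsilon)$.*

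*Proof.* Scale $F$ so that $F\le1$, and hence $\lambda_k\le1$. Inside a nonzero piece, away from its endpoints and the real parts of its zeros, there is an interval $I$ with $|I|\gtrsim1$ on which $F\kappa\gtrsim1$. By (2.1) and (4.2), $\lambda_1\gtrsim(|I|/8)^{2n}$. Thus $\log\lambda_k$ lies in a known interval $[-\Lambda,0]$ with $\Lambda\lesssim1$.

Suppose that the current interval has length $\Lambda>9\epsilon$. Choose $\rho$, with short mantissa and exponent and different from the constant pieces of $F$, so that $\log\rho$ is within $\epsilon$ of the midpoint. If $\nu_\rho\ge k$, then $\lambda_k<e^{3\epsilon}\rho$. Otherwise $\lambda_k\ge e^{-3\epsilon}\rho$. The new interval has length at most $\Lambda/2+4\epsilon$, so the length is at most $9\epsilon$ after polynomially many steps. Replacing $\epsilon$ by $\epsilon/20$ proves the theorem. □

We now return to general generating functions. We call an even function $f$ with $\int f>0$ *admissible* if there are points $0=\theta_0<\dots<\theta_P=\pi$ such that on each $(\theta_{i-1},\theta_i)$ either $f=0$ or

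$$
f(\theta)=(\theta-\theta_{i-1})^{\gamma_i}(\theta_i-\theta)^{\gamma_i'}f_i(\theta),\qquad \gamma_i,\gamma_i'>-1,
$$

with $f_i$ positive and analytic on the closed interval. We also require that, in time polynomial in $p$, one can compute within $2^{-p}$ each $\theta_i$, and also $f(\theta)$ at any $p$-bit point at distance at least $2^{-p}$ from the $\theta_i$. Isolated zeros of a piecewise analytic function are accommodated by including them among the $\theta_i$.

**Theorem 4.4.** *For every admissible $f$ there are a constant $C$ and a deterministic algorithm that, given $n\ge2$, $1\le k\le n$ and $0<\epsilon\le1/2$, returns the $k$th eigenvalue of $T_n(f)$ as a floating-point number with relative error at most $\epsilon$ in $O(\log^C(n/\epsilon))$ bit operations.*

*Proof.* In this proof, positive constants $c$ and $C$ depend on $f$. Merge adjacent zero pieces and put $F_0=f\circ\arccos$. On a nonzero piece $[\alpha,\beta]$, let $e(z)$ be the distance from $z$ to the endpoints. The function $F_0$ is analytic on $\mathcal R_t([\alpha,\beta])$ for some fixed $t$, with $|F_0|\le Ce(z)^{-C}$ there and $F_0\ge c\,e(x)^C$ on the interval.

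Let $\eta\le n^{-2}$ be small. About each endpoint of a nonzero piece take a rational interval $I\subset[-1,1]$ that contains its $\eta$-neighborhood in $[-1,1]$ and lies in its $2\eta$-neighborhood. Set $F=1$ on these intervals, and $F=0$ on the rest of the zero pieces. Divide the rest of the nonzero pieces into $O(\log(1/\eta))$ geometrically graded intervals, as in Lemma 2.1. Chebyshev interpolation of degree $O(\log(1/(\eta\epsilon)))$ on each, followed by rounding, defines $F$ there with $|F-F_0|\le\frac12\epsilon F_0$.

It remains to bound the effect of the intervals $I$. Trim $(\beta-\alpha)/(4m^2)$ from both ends of the adjacent nonzero piece. On what remains, $F_0\kappa\ge cn^{-C}$. The two inequalities (4.2) then give

$$
\max_Iq^2\le Cn^C\int q^2F_0\kappa\,dx.
$$

Since all exponents exceed $-1$, we also have $\int_I(1+F_0)\kappa\,dx\le C\eta^c$. So we can choose $\eta$ with $\log(1/\eta)=O(\log(n/\epsilon))$ such that

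$$
(1-\epsilon)T_n(f)\preceq T_n(F\circ\cos)\preceq(1+\epsilon)T_n(f).
$$

The same inequalities hold for the $k$th eigenvalues. The function $F$ is constructed in time polynomial in $\log(n/\epsilon)$, and its number of gaps depends only on $f$. Applying Theorem 4.3, with $\epsilon/3$ in place of $\epsilon$ throughout, completes the proof. □

## 5. An application to signal processing

Let $\Omega\subset[-\pi,\pi]$ be a symmetric finite union of frequency bands, and let $f$ be its indicator function. The Rayleigh quotient of $T_n(f)$ is the fraction of the energy of a length-$n$ signal that lies in $\Omega$. The eigenvalues cluster at $0$ and $1$ [21], so $\lambda_k$ and $1-\lambda_k$ are informative only when known to relative accuracy. For one band there are asymptotic formulas and a commuting tridiagonal matrix [16]. The following result holds for any number of bands.

**Corollary 5.1.** *Fix $\Omega$, with endpoints computable in polynomial time, such that $\Omega$ and its complement have positive measure. Then both $\lambda_k$ and $1-\lambda_k$ can be computed with relative error $\epsilon$ in $O(\log^C(n/\epsilon))$ bit operations, where $C$ depends on $\Omega$.*

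*Proof.* Both $f$ and $1-f$ are admissible, and $1-\lambda_k$ is the $(n+1-k)$th eigenvalue of $T_n(1-f)$. □

Similarly, a stationary signal with admissible spectral density $f$, observed in white noise of variance $v_0$, has covariance matrix $T_n(f)+v_0I$. Its minimum eigenvalue overestimates $v_0$ by $\lambda_1(T_n(f))$, and Theorem 4.4 gives this bias to relative accuracy. The two Toeplitz test problems of [11] are of this form. For $\theta^4+1$, and for the Kac–Murdock–Szegő function with rational parameter, subtracting the minimum leaves an admissible function.

## 6. Concluding remarks

Our results are bounds on bit complexity, and we report no numerical experiments. The exponent $C$ has not been optimized, and our bound on it grows with the number of gaps through Lemma 2.2. That step is absent when $f$ has only isolated zeros. We do not cover generating functions that are merely continuous, or isolated zeros of infinite order such as that of $e^{-1/\theta^2}$. For the latter, our approach would require a polylogarithmic solver for equilibrium problems whose external field is not piecewise constant.
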